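# Greedy First-Order Optimization with Shared Curvature

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [1] analyze two greedy methods for the saddle function $h(u)+\langle u,\theta\rangle-R(\theta)$. Their primal boosted mirror descent (PBMD) has rate $O(1/T)$ when $h$ is strongly convex, and their dual method (DBMD) has this rate when $R$ is. We ask what happens when neither function is strongly convex but each supplies part of the curvature. Both methods can then fail. We show that a symmetric combination of them succeeds, and we determine its worst-case rate, with no dependence on the dimension. The rate is $1/T$ if $h$ and $R$ are curved in complementary directions. Under a weaker sharing condition it is $\Theta(\log^2T/T)$. This condition is the critical member of a one-parameter family. We find the sharp rate for every member, and show that the stronger members characterize the games on which the method is hereditarily fast.

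**Setup.** Let $U,\Theta$ be compact convex sets in finite-dimensional spaces, let $h,R$ be continuous and convex, and let $\langle\cdot,\cdot\rangle$ be any bilinear form. The game and its duality gap are
$$L(u,\theta)=h(u)+\langle u,\theta\rangle-R(\theta),\qquad G(u,\theta)=\max_{\theta'}L(u,\theta')-\min_{u'}L(u',\theta).$$
Write $J_f(x,x')=f(x)+f(x')-2f(\frac{x+x'}2)$. To each rectangle $[u,u']\times[\theta,\theta']$ in $U\times\Theta$ we attach a *twist* and a *bend*:
$$\tau=|\langle u-u',\theta-\theta'\rangle|,\qquad b=J_h(u,u')+J_R(\theta,\theta').$$
For $0<\beta<1$ and $c>0$, we say that $L$ has *$(\beta,c)$-shared curvature* if every rectangle satisfies
$$\tau\le c^{1-\beta}b^\beta. \tag{1}$$
This condition involves no norm, and different rectangles may draw their bend from different players.

We call the curvature *split* if $\langle\cdot,\cdot\rangle=B_1+B_2$ for bilinear forms satisfying
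$$B_1(u-u',\theta-\theta')^2\le\tfrac c2J_h(u,u'),\qquad B_2(u-u',\theta-\theta')^2\le\tfrac c2J_R(\theta,\theta'). \tag{2}$$
This implies (1) with $\beta=\frac12$. The hypotheses of [1] give (2) with $B_2=0$ or $B_1=0$. More generally, (2) holds if the coordinates form two blocks, with $h(u)-\frac12\|u^{(1)}\|_2^2$ and $R(\theta)-\frac12\|\theta^{(2)}\|_2^2$ convex. In primal terms, the regularizer is curved in one block and the loss $R^*$ is smooth in the other. Both the functions and the constraints may couple the blocks.

**Symmetric algorithm.** Write $z=(u,\theta)$. Given weights $\alpha_t>0$, put $A_t=\sum_{s\le t}\alpha_s$ and $\hat z_t=A_t^{-1}\sum_{s\le t}\alpha_sz_s$. In each method of [1], just one player responds to an average. In *symmetric boosted mirror descent* (SBMD), both do:

1. $z_1\in U\times\Theta$ is arbitrary
2. $u_{t+1}\in\arg\min_u h(u)+\langle u,\hat\theta_t\rangle$
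3. $\theta_{t+1}\in\arg\max_\theta\langle\hat u_t,\theta\rangle-R(\theta)$

This is Brown's fictitious play [2] with weights. It uses the same two oracles as PBMD and DBMD, and needs neither $c$ nor the splitting. We also allow a run to *start at time* $t_0$, meaning that $z_1=\dots=z_{t_0}$ and the updates apply for $t\ge t_0$. Ties may be broken arbitrarily.

For suitable weights $\alpha_t=t^k$, the gap is $O(r(T))$ (Theorem 1), where
$$r(t)=\begin{cases}t^{-\beta/(1-\beta)}&:\ \beta<1/2\\ t^{-1}&:\ \text{split curvature}\\ t^{-1}\log^2(2t)&:\ \beta=1/2\text{ in general}\\ t^{-1/(2-2\beta)}&:\ \beta>1/2.\end{cases} \tag{3}$$

**Optimality.** All four rates are attained by SBMD, including the squared logarithm (Theorem 2). Condition (1) is also necessary, in the following sense. For $\gamma>1$, SBMD has rate $T^{-\gamma}$ uniformly over subgames and starting times exactly when (1) holds with $\beta=1-\frac1{2\gamma}$ (Theorem 3). Such a rate can therefore be tested on subgames in which each player controls one real variable.

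**Symmetric vs. one-sided algorithms.** Split curvature does not suffice for PBMD or DBMD. Take $\alpha_t=t^k$ and break ties at extreme points.

First let $U=[0,1]$, $\Theta=[-1,1]$, $h=0$ and $R(\theta)=\frac43(\frac{1+\theta}2)^{3/2}$, which is strongly convex. In PBMD, $\theta_t$ responds to $u_t\in\{0,1\}$, so $\theta_t=2u_t-1$. Since $u_{t+1}$ is determined by the sign of $\hat\theta_t=2\hat u_t-1$, we get $\hat u_t\to\frac12$. The primal minimizer is $1/\sqrt2$.

Next, adapting an example of Nesterov [3], let $U=[-1,0]^2$, $h=\frac14\|u\|_2^2$, and $R=0$ on the probability simplex. In DBMD, $u_t$ responds to a vertex $\theta_t$, so $u_t=-\theta_t$. The primal value of $\hat u_t$ is then at least $-\frac38$, while that of $(-1,-1)$ is $-\frac12$.

The direct sum of these two games has split curvature and defeats both methods.

**Discussion.** The logarithms, and the change of exponent at $\beta=\frac12$, come from responding only to the past. With one extra look-ahead response per step, the rate is $T^{-\beta/(1-\beta)}$ for every $\beta$ (Proposition 4). So the $O(1/T)$ guarantee of [1] can be recovered with the same oracles whenever $\tau^2\le cb$. Our lower bounds concern SBMD itself, and their games depend on $T$. The critical one is proved for $\alpha_t=t$, the weights that give $O(1/T)$ in [1].

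**Related work.** Without curvature, fictitious play can have arbitrarily slow polynomial rates [4]. Gidel et al. [5] and Hough [6] obtain rates for Frank–Wolfe versions of it on strongly convex *sets*, which is a different hypothesis from (1). The closest algorithmic work is that of Zhao and Zhu [7], who average on both sides and prove linear convergence when both $h$ and $R$ are strongly convex. Valkonen and Pock [8] exploit partial strong convexity using proximal steps, a stronger oracle than ours.

Area convexity [9] and relative Lipschitzness [10] compare the coupling with the curvature of an auxiliary regularizer, and resemble (1) with $\beta=1$. Proposition 4 adapts the extragradient argument of [10] to a weighted form of anticipatory fictitious play [11]. The monotone potential in our proofs is familiar for matrix games [12]. Our dyadic estimate and the multiscale curve in our critical example are modeled on Young's integration inequality and its failure at the critical exponent [13].

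**Uniform convexity.** Two functions can also share curvature by each being weakly curved in every direction. Suppose that, up to constants, $|\langle u,\theta\rangle|\le\|u\|\|\theta\|$, $J_h\ge\|u-u'\|^{p_1}$ and $J_R\ge\|\theta-\theta'\|^{p_2}$, for some norms and $2<p_1,p_2<\infty$. Then (1) holds with $\beta=1/p_1+1/p_2$.

The conditional gradient bound of Ito, Lu and He [14], applied to the better side, has exponent $\max(1/p_1,1/p_2)/(1-\beta)$. Our exponent $\min(\beta,\frac12)/(1-\beta)$ is always larger. For $p_1=p_2=4$ the rate improves from $T^{-1/2}$ to $\log^2T/T$, and our critical example lies in this class. The accelerated method of Diakonikolas and Guzmán [15] has exponent $\beta/(1-\beta)$, which they show is optimal in standard settings. When $\beta\le\frac12$, plain greedy play with $\alpha_t=t$ already attains that exponent, without knowing any parameter. The hypotheses of [14, 15] do not cover (1) or (2) in general.

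**Convergence results.** Here are the precise statements, all of which are proved in the Appendix.

**Theorem 1.** *Suppose that (1) or (2) holds, with $r$ as in (3), and put $\gamma=\min(\beta,\frac12)/(1-\beta)$. Let $\alpha_t=t^k$, where $k\ge0$ and $k>\gamma-1$. There is a constant $C=C(\beta,k)$ such that every run of SBMD started at time $t_0$ satisfies*
$$G(\hat z_T)\le C\Big(c+\frac{G(z_1)}{r(t_0)}\Big)r(T)\qquad(T\ge t_0).$$

**Theorem 2.** *For each $\beta$ and each applicable case of (3) there is $\kappa>0$ with the following property. For every large $T$, some game in that case has a run of SBMD with $t_0=1$, $G(z_1)\le c$ and*
$$G(\hat z_T)\ge\kappa\,c\,r(T).$$
*In the third case we take $\alpha_t=t$, and all best responses are unique. In the other cases the positive weights are arbitrary.*

A *subgame* is obtained by restricting $U,\Theta$ to compact convex subsets and adding affine functions to $h,R$. A family of games *has rate $\gamma$* if, for one constant $C$, all runs on all its members satisfy
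$$G(\hat z_T)\le C\big(1+t_0^\gamma G(z_1)\big)T^{-\gamma}\qquad(T\ge t_0\ge1).$$

**Theorem 3.** *Let $\gamma>1$ and $\alpha_t=t^k$ with $k>\gamma-1$. The following are equivalent:*

1. *$L$ has $(1-\frac1{2\gamma},c)$-shared curvature for some $c$.*
2. *The family of all subgames of $L$ has rate $\gamma$.*
3. *The family of subgames of $L$ on rectangles has rate $\gamma$.*

*The implication from 3 to 1 also holds for $\gamma=1$.*

**Proposition 4.** *Assume (1). For $t\ge2$, let $w_{t-1}$ be a pair of best responses to $\hat z_{t-1}$, and let $z_t$ be a pair of best responses to $(A_{t-1}\hat z_{t-1}+\alpha_tw_{t-1})/A_t$. Then*
$$G(\hat z_T)\le\frac{\alpha_1G(z_1)}{A_T}+\frac{2c}{A_T}\sum_{t=2}^T\alpha_t\Big(\frac{\alpha_t}{A_{t-1}}\Big)^{\beta/(1-\beta)}.$$
*For $\beta=\frac12$ and $\alpha_t=t$, this is at most $2G(z_1)/T^2+16c/T$.*

## Appendix: Convergence Proofs

We treat the two players together. For $z=(u,\theta)$ and $z'=(u',\theta')$, put $H(z)=h(u)+R(\theta)$, $J=J_H$, and
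$$\omega(z,z')=\langle u,\theta'\rangle-\langle u',\theta\rangle,\qquad \Lambda(z,z')=L(u,\theta')-L(u',\theta)=H(z)-H(z')+\omega(z,z').$$
Both $\omega$ and $\Lambda$ are antisymmetric, and $G(z)=\max_{z'}\Lambda(z,z')$. Expanding gives
$$\Lambda(x,y)+\Lambda(y,z)-\Lambda(x,z)=\omega(x-z,y-z). \tag{4}$$
Applying (1) to both terms of $\omega$ and using concavity gives
$$|\omega(z-z',w-w')|\le(2c)^{1-\beta}\big(J(z,z')+J(w,w')\big)^\beta. \tag{5}$$
If $N$ equals $aH$ plus an affine function and is nonnegative on $U\times\Theta$, then
$$aJ(z,z')=J_N(z,z')\le N(z)+N(z'). \tag{6}$$

For a sequence of iterates, define
$$\lambda(s,t)=\Lambda(z_s,z_t),\qquad F_t(z)=\sum_{s\le t}\alpha_s\Lambda(z_s,z),\qquad E_t=\max_zF_t(z).$$
By Jensen's inequality, $F_t-A_t\Lambda(\hat z_t,\cdot)$ is a nonnegative constant. Hence $G(\hat z_t)\le E_t/A_t$. For SBMD, $z_{t+1}$ maximizes $F_t$ whenever $t\ge t_0$, and $E_{t_0}=A_{t_0}G(z_1)$.

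The first lemma says that $\lambda$ controls both the growth of $E_t$ and the bend between iterates.

**Lemma 5.** *For SBMD and $s,t>t_0$:*

*(a) $0\le E_t-E_{t-1}\le\alpha_t\lambda(t,t+1)$.*

*(b) If $s<t$, then $A_{t-1}J(z_s,z_t)\le\sum_{i=s}^{t-1}\alpha_i(\lambda(s,i)+\lambda(i,t))$.*

*(c) If $E_{s-1}/A_{s-1}$ and $E_{t-1}/A_{t-1}$ are at most $\epsilon$, then $|\lambda(s,t)|\le4c^{1-\beta}\epsilon^\beta$.*

*Proof.* Part (a) follows from $F_t(z_t)=F_{t-1}(z_t)=E_{t-1}$ and $E_t=F_{t-1}(z_{t+1})+\alpha_t\lambda(t,t+1)$.

The function $N_t=E_t-F_t$ is nonnegative, vanishes at $z_{t+1}$, and equals $A_tH$ plus an affine function. By (6),
$$A_{t-1}J(z_s,z_t)\le N_{t-1}(z_s)+N_{s-1}(z_t)=\sum_{i=s}^{t-1}\alpha_i\big(\lambda(i,t)-\lambda(i,s)\big),$$
which is (b).

For (c), let $z_*$ be a saddle point and put $g=\Lambda(\cdot,z_*)\ge0$. Since $F_{t-1}(z_*)\ge0$, applying (6) to $N_{t-1}$ gives $J(z_t,z_*)\le\epsilon$. Applying it to $g$ gives $J(\hat z_{t-1},z_*)\le g(\hat z_{t-1})\le G(\hat z_{t-1})\le\epsilon$. By (4),
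$$\Lambda(x,y)=g(x)-g(y)+\omega(x-z_*,y-z_*). \tag{7}$$
For $x=\hat z_{t-1}$ and $y=z_t$, the left side is at least $g(x)$, because $y$ is a best response. Thus (5) gives $0\le g(z_t)\le2c^{1-\beta}\epsilon^\beta$. The same bounds hold for $s$. Now apply (7) and (5) to $x=z_s$, $y=z_t$. □

By (4) and (5), the bend in turn controls how far $\lambda$ is from being additive. We use this at every time scale.

**Lemma 6.** *Let $m$ be a power of two and $t_0<s_0<s_1\le s_0+m$. Suppose $\alpha_i/A_i\le\rho$ for $s_0\le i<s_1$. Then*
$$\sigma:=\sum_{t=s_0}^{s_1-1}\lambda(t,t+1)\le2|\lambda(s_0,s_1)|+cm(16S\rho^\beta)^{1/(1-\beta)},\qquad S=\sum_{l=1}^{\log_2m}2^{l(2\beta-1)}.$$
*Under (2), we may take $S=1$.*

*Proof.* Put $n_i=\min(s_0+i,s_1)$. Level $l$ consists of the $m/2^l$ integer intervals $[n_{j2^l},n_{(j+1)2^l}]$, $0\le j<m/2^l$. For such an interval define
$$V(I)=\max_{s,t\in I}|\lambda(s,t)|,\qquad \delta(I)=\max_{s,i,t\in I}|\lambda(s,i)+\lambda(i,t)-\lambda(s,t)|.$$
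Let $W$ be the sum of $\delta(I)$ over all levels $l\ge1$, and put $X=\sigma+W$. Merging intervals in pairs shows that $\sigma\le|\lambda(s_0,s_1)|+W$.

At level zero, the values $V(I)$ sum to $\sigma$, since $\lambda(t,t+1)\ge0$. If $I$ has children $I',I''$, then $V(I)\le V(I')+V(I'')+\delta(I)$. So the values $V(I)$ sum to at most $X$ at every level.

For $I$ at level $l$, Lemma 5(b) gives $J(z_s,z_t)\le2\rho2^lV(I)$ for $s,t\in I$. By (4) and (5), $\delta(I)\le4c^{1-\beta}(\rho2^lV(I))^\beta$. Concavity yields
$$W\le\sum_{l=1}^{\log_2 m}4(cm/2^l)^{1-\beta}(\rho2^lX)^\beta=4S(cm)^{1-\beta}(\rho X)^\beta.$$
Since $X\le|\lambda(s_0,s_1)|+2W$, either $X\le2|\lambda(s_0,s_1)|$ or $X\le4W$. In the latter case $X\le cm(16S\rho^\beta)^{1/(1-\beta)}$. This proves the first claim.

Under (2), put $B(z,z')=B_1(u,\theta')-B_2(u',\theta)$. Then $\omega(z,z')=B(z,z')-B(z',z)$ and $B(z-z',w-w')^2\le cJ(z,z')$. With $d_t=z_{t+1}-z_t$, repeated use of (4) gives
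$$\sigma-\lambda(s_0,s_1)=\sum_{s_0\le s<t<s_1}\omega(d_s,d_t)=\sum_{t=s_0}^{s_1-1}\big[B(d_t,z_{s_1}-z_{t+1})-B(d_t,z_t-z_{s_0})\big].$$
Lemma 5(b) gives $J(z_t,z_{t+1})\le\rho\lambda(t,t+1)$. By Cauchy–Schwarz, the right side is at most $2\sqrt{c\rho m\sigma}\le\sigma/2+2c\rho m$. Hence $\sigma\le2|\lambda(s_0,s_1)|+4c\rho m$. □

*Proof of Theorem 1.* Here $\lesssim$ hides constants depending only on $\beta,k$. Put $\Psi(t)=t^{k+1}r(t)$, and let $Y=\max_{t_0\le t\le T}E_t/\Psi(t)$ be attained at $t=n$. Put $Y_0=E_{t_0}/\Psi(t_0)\le G(z_1)/r(t_0)$. Since $A_t\asymp t^{k+1}$, it suffices to prove $Y\lesssim Y_0+c$. We may assume $n>t_0$.

Let $m$ be the largest power of two not exceeding $\sqrt n$, and put $n'=\max(t_0,n-m)\ge n/2$. Apply Lemma 6 with $s_0=n'+1$, $s_1=n+1$ and $\rho=2(k+1)/n$. In the four cases of (3), $S$ is respectively $O(1)$, $1$, $O(\log 2n)$ and $O(n^{\beta-1/2})$. In every case,
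$$(S\rho^\beta)^{1/(1-\beta)}\lesssim r(n),\qquad r(n)^\beta\lesssim m\,r(n).$$
Lemma 5(c) applies with $\epsilon=E_n/A_{n'}\lesssim Yr(n)$. Together with Lemma 5(a), this gives
$$E_n-E_{n'}\le n^k\sigma\lesssim\frac mn\Psi(n)\big(c^{1-\beta}Y^\beta+c\big).$$
The function $\Psi(t)/t^{k+1-\gamma}$ is nondecreasing, and $k+1-\gamma>0$. So if $n'=n-m$, the left side is at least $Y(\Psi(n)-\Psi(n-m))\gtrsim Y\Psi(n)m/n$. If $n'=t_0$, it is at least $(Y-Y_0)\Psi(n)$. Either way $Y\lesssim Y_0+c+c^{1-\beta}Y^\beta$. Since $\beta<1$, we conclude that $Y\lesssim Y_0+c$. □

The critical lower bound needs a curve on which all the scales in Lemma 6 contribute at once. In the next lemma and its application, implied constants are absolute, $T$ is large, and
$$K=\lfloor\tfrac1{25}\log_2T\rfloor,\qquad M=2^K,\qquad a_l=K+1-l,\qquad\epsilon=a_0^2/27\ge1.$$

**Lemma 7.** *There are a Euclidean space, a skew form on it with $|\langle x,y\rangle|\le2\|x\|\|y\|$, vectors $v_1,\dots,v_{T+1}$, and numbers $\psi(j)\ge0$ with partial sums $P(j)=\sum_{i=1}^j\psi(i)$, such that for $j\ge1$:*

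*(a) $\langle v_t,v_{t+j}\rangle=\epsilon+\psi(j)$.*

*(b) $\psi(j)=0$ for $j\ge3M$, $P(1)\ge1$, and $P_\infty:=P(3M)\le8M^2$.*

*(c) $\|v_t\|^2\lesssim M$, $\ \|v_{t+1}-v_t\|^4\lesssim\epsilon$, and $\|v_{t+j}-v_t\|^4\lesssim P(j)$.*

*Proof.* We use two building blocks. The first is the tent $\Delta_x(\xi)=(1-|\xi-x|)_+$ in $L^2(\mathbb R)$. We have $\int\Delta_x\Delta_y=\Gamma(y-x)$, where $\Gamma$ is even and equals $\frac23-x^2+\frac12x^3$ on $[0,1]$, $\frac16(2-x)^3$ on $[1,2]$, and zero beyond. Hence $\|\Delta_x-\Delta_y\|^2\le2\min((x-y)^2,1)$.

Give $L^2$ the skew form $\langle f,g\rangle=\int[f(\xi-1)g(\xi)-f(\xi)g(\xi-1)]\,d\xi$. Then $\langle\Delta_x,\Delta_y\rangle=\chi(y-x)$, where $\chi(x)=\Gamma(x-1)-\Gamma(x+1)$. We have $0\le\chi\le\frac23$ on $[0,\infty)$, $\chi=0$ on $[3,\infty)$, and $\chi(x)=x-x^3/3\ge2x/3$ on $[0,1]$.

The second block is the standard binary-tree factorization of the sign matrix. Let $D=\lceil\log_2 2T\rceil$, and take orthonormal vectors $e_w$ indexed by nonempty binary strings of length at most $D$. Set $\langle e_{w0},e_{w1}\rangle=1=-\langle e_{w1},e_{w0}\rangle$, with all other pairings zero. Let $\pi_i$ be the sum of $e_w$ over the prefixes of the $D$-bit expansion of $i$. Then $\|\pi_i\|^2=D$ and $\langle\pi_i,\pi_{i'}\rangle=\operatorname{sign}(i'-i)$.

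Put $\bar\pi_t=M^{-1}\sum_{i=0}^{M-1}\pi_{t+i}$. The number $\zeta(j)=\langle\bar\pi_t,\bar\pi_{t+j}\rangle$ is independent of $t$, lies in $[0,1]$, and equals $1$ for $j\ge M$. Also $\|\bar\pi_{t+j}-\bar\pi_t\|^2\le4D\min(j^2/M^2,1)$. For large $T$ we have $4\epsilon D\le M$.

In the orthogonal direct sum, with the sum of the skew forms, define
$$v_t=\sqrt\epsilon\,\bar\pi_t\ \oplus\ \bigoplus_{l=0}^K\sqrt{a_l2^l}\,\Delta_{t/2^l},$$
and restrict to the span of these vectors. Then (a) holds with
$$\psi=\phi-\epsilon(1-\zeta),\qquad\phi(j)=\sum_{l=0}^Ka_l2^l\chi(j/2^l).$$
For $j\le2^l\le M$,
$$\phi(j)\ge\tfrac23j\sum_{i=l}^Ka_i\ge\tfrac13ja_l^2. \tag{8}$$
For $j\le M$, take $l=\lceil\log_2j\rceil$ and use $a_l\ge a_0/(l+1)$ and $2^l/(l+1)^2\ge\frac49$. This gives $\phi(j)\ge2\epsilon$. Thus $\phi/2\le\psi\le\phi$ for all $j\ge1$. Since $\sum_la_l2^l\le4M$, we obtain (b) and $\|v_t\|^2\lesssim M$.

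Finally, let $l=\min(\lceil\log_2j\rceil,K)$. As $a_i\le a_l(1+|i-l|)$,
$$\|v_{t+j}-v_t\|^2\le3\sum_{i=0}^Ka_i2^i\min(j^2/4^i,1)\le3\cdot2^l\sum_{i=0}^Ka_i2^{-|i-l|}\le21\cdot2^la_l.$$
For $j=1$ the right side is $21a_0\lesssim\sqrt\epsilon$. For general $j$, summing (8) gives $P(j)\ge4^la_l^2/48$. This proves (c). □

*Proof of Theorem 2.*

*The case $\beta<\frac12$ and the split case.* We apply the usual sparsity argument [16] to a regularizer of the form used for $q$-herding in [1]. Let $q=1/\beta\ge2$ and $p=1/(1-\beta)$. Take $h=0$ on the simplex in $\mathbb R^{2T}$, and $R=\frac1q\|\theta\|_q^q$ on $[0,1]^{2T}$. Clarkson's inequality gives $J_R\ge\frac2q\|\frac{\theta-\theta'}2\|_q^q$. Since $\tau\le2\|\theta-\theta'\|_q$, condition (1) holds with $c=64$, as does (2) when $q=2$.

Start at $(e_1,0)$, whose gap is $1/p$, and choose every $u_t$ to be a vertex. The primal objective is $\frac1p\|u\|_p^p$, and $\hat u_T$ has at most $T$ nonzero entries. So $G(\hat z_T)\ge\frac1p(1-2^{1-p})T^{1-p}$, and $p-1=\beta/(1-\beta)$.

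In the remaining examples $U=\Theta$, $h=R$, and the pairing is skew. Both players then respond to $x$ by maximizing $\langle x,\cdot\rangle-h$, and
$$G(x,x)=2\max_{x'}\,[h(x)+\langle x,x'\rangle-h(x')]. \tag{9}$$
We describe runs with $z_t=(x_t,x_t)$.

*The case $\beta>\frac12$.* On the unit disc of $\mathbb C$, take $\langle x,x'\rangle=\operatorname{Im}(\bar xx')$ and $h=\frac\eta2|x|^2$ with $\eta=T^{-1/2}$. Then $\tau\le\min(4,2b/\eta)$, so (1) holds with $c=4(2/\eta)^{\beta/(1-\beta)}$. Start at $x_1=1$, whose gap is $2$.

When $|\hat x_t|\ge\eta$, the best response is $i\hat x_t/|\hat x_t|$, which is orthogonal to $\hat x_t$. By induction, $A_t^2|\hat x_t|^2=\sum_{s\le t}\alpha_s^2\ge A_t^2/t$ for all $t\le T$. By (9), $G(\hat z_T)\ge2|\hat x_T|-\eta\ge\eta$. This is a constant multiple of $cT^{-1/(2-2\beta)}$.

*The critical case.* Let $\alpha_t=t$ and take the vectors of Lemma 7. We add two coordinates to keep the run on the curve during its first $n=96M^3$ steps. Put $Q=nP_\infty$ and $y_s=-\sum_{i=1}^{\min(s-1,n)}P(i)$, so that $-Q\le y_s\le0$. Define
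$$x_1=(v_1,Q,0),\qquad x_s=(v_s,0,y_s/Q)\quad(2\le s\le T+1),$$
where the new plane carries the determinant as its skew form. This adds $y_s$ to $\langle v_1,v_s\rangle$ and leaves pairings between later indices unchanged. Therefore
$$\mathcal E_t:=A_t\langle\hat x_t,x_{t+1}\rangle=\epsilon A_t+\sum_{i\le t}P(i)+y_{t+1}=\epsilon A_t+(t-n)_+P_\infty. \tag{10}$$

We claim that, with $\mu=\kappa_0/T$ for a small absolute constant $\kappa_0>0$,
$$N:=A_t\langle\hat x_t,x_{t+1}-x_s\rangle\ge\mu A_t\|x_{t+1}-x_s\|^4\qquad(1\le t\le T,\ 2\le s\le T+1). \tag{11}$$
Note that $A_t\le tT$. The bounds of Lemma 7(c) also hold for $x_2,\dots,x_{T+1}$, since the new coordinates add at most $1$ to each squared norm or distance. The case $s=t+1$ is trivial.

Suppose $s=t+1+j$ with $j\ge1$. By (10) and Lemma 7(a),
$$N=\mathcal E_t-\mathcal E_{s-1}+\sum_{i=t+1}^{s-1}i\big(\epsilon+\psi(s-i)\big)=\sum_{i=1}^j(s-i)\psi(i)-\big(s-1-\max(t,n)\big)_+P_\infty.$$
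The last sum is at least $tP(j)$. We check that $N\ge tP(j)/2$, which implies (11).

- If $s-1\le n$, nothing is subtracted.
- If $s-1>n$ and $j\ge3M$, the sum is at least $(s-3M)P_\infty$. Hence $N\ge(\max(t,n)-3M)P_\infty\ge tP_\infty/2$.
- If $s-1>n$ and $j<3M$, then $t\ge n/2$. The subtracted term is at most $3MP_\infty\le n/4\le tP(j)/2$.

Suppose instead that $s\le t$. Then
$$N=\mathcal E_t-\mathcal E_{s-1}+\sum_{i=s+1}^ti\big(\epsilon+\psi(i-s)\big)\ge\epsilon(A_t-A_{s-1})+sP(t-s).$$
If $s\ge t/2$, this is at least $\frac t2(\epsilon+P(t-s))\gtrsim t\|x_{t+1}-x_s\|^4$, by Lemma 7(c) and the triangle inequality through $x_t$. If $s<t/2$, it is at least $A_t/2$, while $\|x_{t+1}-x_s\|^4\lesssim M^2\le T$. This proves (11).

Now let $U=\Theta=\operatorname{conv}\{x_1,\dots,x_{T+1}\}$ and
$$h(x)=R(x)=\max\Big\{\mu\|x\|^4-\frac\epsilon2,\ \max_{1\le t\le T}\big[\langle\hat x_t,x-x_{t+1}\rangle+\mu\|x-x_{t+1}\|^4\big]\Big\}.$$
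By the parallelogram law, each function $f$ in this maximum satisfies $J_f(x,x')\ge\frac\mu8\|x-x'\|^4$. Choosing one that is active at the midpoint gives the same bound for $h$. Thus
$$\tau^2\le2\|u-u'\|^4+2\|\theta-\theta'\|^4\le16b/\mu,$$
so (1) holds with $\beta=\frac12$ and $c=16/\mu\asymp T$.

By (11) and $\mu\|x_s\|^4\le\epsilon/2$, we have $h(x_s)=0$ for $s\ge2$. The definition of $h$ then makes $x_{t+1}$ the unique maximizer of $\langle\hat x_t,\cdot\rangle-h$. So SBMD follows the prescribed sequence. All points of $U$ have norm $O(M^5)$, whence $G(z_1)\lesssim M^{20}\le T^{4/5}$, which is less than $c$ for large $T$. Finally, (9) and (10) give
$$G(\hat z_T)=2h(\hat x_T)+2\mathcal E_T/A_T\ge\epsilon\gtrsim c\,\frac{\log^2(2T)}T.\qquad\square$$

*Proof of Theorem 3.* Condition (1) passes to subgames, so Theorem 1 shows that 1 implies 2. Clearly 2 implies 3. To prove that 3 implies 1, we find a slow run by tracking areas. Constants may now depend on the game and on the constant in 3.

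Fix a rectangle. Bends are bounded by compactness, so the required inequality is immediate if $\tau\le8b$. Assume $\tau>8b$. After parametrizing the sides, adding affine functions and dividing by $\tau/4$, the subgame becomes
$$\tilde h(x)+xy-\tilde R(y)\quad\text{on }[-1,1]^2,\qquad\tilde h(\pm1)=\tilde R(\pm1)=0.$$
Temporarily add $\delta(x^2-1)$ to $\tilde h$ and $\delta(y^2-1)$ to $\tilde R$, with $\delta>0$ so small that the new bend $\eta=4b/\tau+4\delta$ is at most $\frac12$. Convexity gives $2\tilde h(0)\le\tilde h\le0$, and likewise for $\tilde R$. Hence $\|\tilde h\|_\infty+\|\tilde R\|_\infty\le\eta$, and the gap at $(x,y)$ is within $\eta$ of $|x|+|y|$.

By strong convexity, the best response to $(x,y)$ is $(-f_1(y),f_2(x))$ for nondecreasing Lipschitz functions $f_1,f_2$. Comparison with the endpoints gives $\xi f_i(\xi)\ge|\xi|-\eta$, so $f_i(2\eta)-f_i(-2\eta)\ge1$. For $t\ge2$, with $\rho=\alpha_t/A_t$, the averages are updated by
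$$\Phi_t(x,y)=(1-\rho)(x,y)+\rho(-f_1(y),f_2(x)).$$
Its Jacobian determinant is $(1-\rho)^2+\rho^2f_1'(y)f_2'(x)$ almost everywhere. The same determinant formed with difference quotients is positive, so $\Phi_t$ is injective.

Let $\Omega_1=[-2\eta,2\eta]^2$ and $\Omega_t=\Omega_1\cup\Phi_t(\Omega_{t-1})$. Thus $\Omega_T$ consists of the averages at time $T$ of runs started in $\Omega_1$ at some time $t_0\le T$. Since $\iint_{\Omega_1}f_1'f_2'\ge1$, the change of variables formula for injective Lipschitz maps gives
$$A_t^2\operatorname{area}(\Omega_t)\ge A_{t-1}^2\operatorname{area}(\Omega_{t-1})+\alpha_t^2.$$
For $T\ge2$, Cauchy–Schwarz and $\alpha_1\le A_T/2$ now give $\operatorname{area}(\Omega_T)\ge1/(4T)$. So some point of $\Omega_T$ has $|x|+|y|\ge(8T)^{-1/2}$. The corresponding run has initial gap at most $5\eta$ and final gap at least $(8T)^{-1/2}-\eta$.

Let $\delta\to0$ along a subsequence on which $t_0$ is constant and the $T$ iterates converge. The limit is a run of the unperturbed subgame. In the original scale, its initial gap is at most $5b$ and its final gap is at least $\tau/(4\sqrt{8T})-b$. Statement 3 therefore implies
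$$\tau\lesssim\sqrt T\,(b+T^{-\gamma})\qquad\text{for all }T\ge2.$$
Take $T=2+\lfloor b^{-1/\gamma}\rfloor$, or let $T\to\infty$ if $b=0$. Since $b$ is bounded, this gives $\tau\lesssim b^{1-1/(2\gamma)}$. The argument is equally valid for $\gamma=1$. □

*Proof of Proposition 4.* Here $w_t$ maximizes $F_t$, and $z_t$ maximizes $\tilde F=F_{t-1}+\alpha_t\Lambda(w_{t-1},\cdot)$. Up to a constant, $F_t-\tilde F=\alpha_t\omega(z_t-w_{t-1},\cdot)$. Two applications of (6) give
$$E_t-F_t(z_t)\le\alpha_t\omega(z_t-w_{t-1},w_t-z_t)-A_tJ(w_t,z_t),$$
$$F_t(z_t)=F_{t-1}(z_t)\le E_{t-1}-A_{t-1}J(z_t,w_{t-1}).$$
Add these, put $x=J(w_t,z_t)+J(z_t,w_{t-1})$, and use (5):
$$E_t-E_{t-1}\le\alpha_t(2c)^{1-\beta}x^\beta-A_{t-1}x.$$
The right side is positive only if $x<2c(\alpha_t/A_{t-1})^{1/(1-\beta)}$. It is therefore at most $2c\alpha_t(\alpha_t/A_{t-1})^{\beta/(1-\beta)}$. Sum over $t$, and use $E_1=\alpha_1G(z_1)$ and $G(\hat z_T)\le E_T/A_T$. When $\beta=\frac12$ and $\alpha_t=t$, each increment is at most $4ct/(t-1)\le8c$, which gives the last claim. □
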